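# On the order of the sweeps in the generalized MSSOR method for augmented systems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Augmented systems; GMSSOR method; Order of sweeps; Joint spectral radius; Blaschke–Santaló inequality.

**Abstract.** The generalized MSSOR (GMSSOR) method alternates forward and backward sweeps. We study the same two sweeps in an arbitrary order, with a symmetric positive definite preconditioner $Q$. Let $\mu_{\max}$ and $\kappa$ be the largest eigenvalue and the spectral condition number of the preconditioned Schur complement. It is proved that convergence in every order requires $\omega\mu_{\max}<\pi/2$, where $\omega$ is the relaxation factor, and that $\pi/2$ is best possible. The convergence factor per sweep of the worst order is at least $2\kappa/(2\kappa+\pi)$. This is sharp to first order in $1/\kappa$ when $\omega$ and the scale of $Q$ are tuned. A worst order can always be read off from a rotation of the circle. For every system, $\omega$ and the scale of $Q$ can be chosen so that all periodic orders converge but an aperiodic order does not.

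## 1. Introduction

We consider the augmented system

$$\begin{pmatrix}A&B\\ B^T&0\end{pmatrix}\begin{pmatrix}x\\ y\end{pmatrix}=\begin{pmatrix}b_1\\ b_2\end{pmatrix},\tag{1}$$

with $A\in\mathbb R^{m\times m}$ symmetric positive definite and $B\in\mathbb R^{m\times n}$ of rank $n$. Such systems arise in incompressible flow, least squares and constrained optimization. Let $Q$ be symmetric positive definite. We write $\mu_{\min}$ and $\mu_{\max}$ for the extreme eigenvalues of $Q^{-1}B^TA^{-1}B$, and $\kappa=\mu_{\max}/\mu_{\min}$.

Many relaxation methods are available for (1). Golub et al. [2] introduced the SOR-like method. Bai et al. [3] introduced the GSOR method and found its optimal convergence factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Darvishi and Hessari [4] and Wu et al. [5] studied the SSOR and MSSOR methods, which are the cases $\alpha=0$ and $\alpha=\frac12$ of the GMSSOR method of Sun and Wang [1]. Variants with more parameters were optimized in [6, 7]. In all these methods the sweeps keep one direction or alternate. Random reorderings have been studied for semidefinite systems [8] and for ADMM [9].

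For a positive definite system, every SOR sweep with $0<\omega<2$ reduces the energy norm of the error, so forward and backward sweeps may be mixed at will. We ask when the two GMSSOR sweeps may be mixed at will, and which order is the worst.

This is a question about a joint spectral radius [10]. Bousch and Mairesse [11] showed that the worst product of two $2\times2$ matrices need not be periodic; see also [12, 13]. Laskawiec [14] and Gao [15] determined the worst products for large classes of pairs. When both determinants are positive, their results require real eigenvalues, whereas the pairs that determine our threshold have non-real eigenvalues. Kozyakin [16] studied pairs of the latter kind numerically and left their theory open.

In this paper we prove a sharp lower bound for the joint spectral radius of two real $2\times2$ matrices $F,G$ with $\det F=\det G>0$ and $\det(F-G)<0$ (Theorem 2). It gives the threshold $\pi/2$ and shows that the square root of $\kappa$ is lost in the worst order (Theorems 3 and 4). We then describe the worst order (Theorem 5) and show that testing all periodic orders is not enough (Theorem 6).

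Section 2 defines the iteration, Section 3 contains the convergence analysis, and Section 4 gives an example.

## 2. Algorithm of GMSSOR method with an arbitrary order of sweeps

Let $0\le\alpha<1$. The splitting in [1] is

$$\begin{pmatrix}A&B\\ -B^T&0\end{pmatrix}=\begin{pmatrix}A&0\\ 0&Q\end{pmatrix}-\begin{pmatrix}0&0\\ B^T&\alpha Q\end{pmatrix}-\begin{pmatrix}0&-B\\ 0&(1-\alpha)Q\end{pmatrix}.$$

Its forward sweep, with iteration matrix $\tilde L_\omega$, is

$$x^+=(1-\omega)x+\omega A^{-1}(b_1-By),\qquad y^+=y+\frac{\omega}{1-\alpha\omega}Q^{-1}(B^Tx^+-b_2).$$

Its backward sweep, with iteration matrix $\tilde U_\omega$, is

$$y^+=y+\frac{\omega}{1-(1-\alpha)\omega}Q^{-1}(B^Tx-b_2),\qquad x^+=(1-\omega)x+\omega A^{-1}(b_1-By^+).$$

An *order* prescribes one of these sweeps at each step $k=0,1,2,\dots$. It *converges* if the iterates tend to the solution of (1) from every initial vector. The GMSSOR method is the alternating order.

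A *rotation order of frequency* $\gamma$ sweeps backward exactly when $k\gamma \bmod 1$ lies in a fixed arc of $\mathbb R/\mathbb Z$. The arc may be empty or the whole circle, so the constant and alternating orders are rotation orders.

Throughout we assume

$$\omega>0,\qquad 1-\alpha\omega>0,\qquad 1-(1-\alpha)\omega>0,\tag{2}$$

which implies $\omega<2$, and we put

$$r=1-\omega,\qquad \tau=\frac{\omega}{\sqrt{(1-\alpha\omega)[1-(1-\alpha)\omega]}}>\omega .$$

The spectral radius is denoted by $\rho$. The joint spectral radius of two matrices is

$$\hat\rho(F,G)=\lim_{k\to\infty}\ \max_{M_j\in\{F,G\}}\|M_{k-1}\cdots M_0\|^{1/k}.$$

Thus $R=\hat\rho(\tilde L_\omega,\tilde U_\omega)$ is the convergence factor per sweep of the worst order.

## 3. Convergence analysis

**Theorem 1.** *For $\mu>0$ let*

$$t_1=\frac{\omega\mu}{1-\alpha\omega},\quad t_2=\frac{\omega\mu}{1-(1-\alpha)\omega},\quad F_\mu=\begin{pmatrix}r&-\omega\\ rt_1&1-\omega t_1\end{pmatrix},\quad G_\mu=\begin{pmatrix}r-\omega t_2&-\omega\\ t_2&1\end{pmatrix}.$$

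*Then $R$ is the maximum of $\hat\rho(F_\mu,G_\mu)$ over the eigenvalues $\mu$ of $Q^{-1}B^TA^{-1}B$. Moreover,*

$$\det F_\mu=\det G_\mu=r,\qquad \det(F_\mu-G_\mu)=-(\omega\tau\mu)^2,\tag{3}$$

*and the characteristic polynomials of $F_\mu$ and $G_\mu$ are*

$$(z-1)(z-r)+\omega t_iz,\qquad i=1,2.\tag{4}$$

**Proof.** The matrix $Q^{-1}B^TA^{-1}B$ has a basis of eigenvectors $v$ with eigenvalues $\mu>0$. The vectors $(A^{-1}Bv,0)$ and $(0,v)$ span a plane on which $\tilde L_\omega$ and $\tilde U_\omega$ act as $F_\mu$ and $G_\mu$. The sum of these planes is complemented by $\{(x,0):B^Tx=0\}$, where both sweeps act as $rI$. Formulas (3) and (4) follow by direct calculation. Since $\hat\rho(F_\mu,G_\mu)\ge|r|^{1/2}\ge|r|$, the last subspace does not affect the maximum. ■

**Remark 1.** If $\omega>0$ and (2) fails, then either a sweep is undefined or some $t_i$ is negative. In the second case (4) has a root greater than 1, so a constant order diverges. Thus (2) costs nothing. For comparison with what follows, inequality (6) of [1] shows that the alternating order converges if and only if $(2-\omega)^2\tau^2\mu_{\max}<2(1+r^2)$. For large $\mu_{\max}$ this allows $\omega$ up to about $\mu_{\max}^{-1/2}$.

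We use the following known results.

**Lemma 1.**

(a) ([17]) *For real $b,c$ and $\varrho>0$, both roots of $z^2-bz+c$ have modulus less than $\varrho$ if and only if $|c|<\varrho^2$ and $|b|<\varrho+c/\varrho$.*

(b) ([10]) *The number $\hat\rho(F,G)$ depends continuously on $F,G$. It is the infimum of $\max\{\|F\|,\|G\|\}$ over all induced norms. All infinite products of $F,G$ tend to zero if and only if $\hat\rho<1$.*

(c) (Barabanov; see [10]) *If $F,G$ have no common nontrivial real invariant subspace, there is a norm $N$, called a Barabanov norm, with $\max\{N(Fv),N(Gv)\}=\hat\rho N(v)$ for all $v$.*

(d) (Blaschke–Santaló and John; see [18]) *Let $K\subset\mathbb R^2$ be the unit ball of a norm $N$, let $K^\circ$ be its polar, and let $|K|$ denote area. Then $|K|\,|K^\circ|\le\pi^2$. In suitable linear coordinates, $\|v\|_2/\sqrt2\le N(v)\le\|v\|_2$.*

**Lemma 2.** *Let $N$ be a norm on $\mathbb R^2$ and $H=\operatorname{diag}(h,1/h)$ with $h>1$. Each open quadrant contains exactly one ray on which $N(Hw)=N(w)$. We have $N(Hw)>N(w)$ between this ray and the horizontal axis, and $N(Hw)<N(w)$ between it and the vertical axis.*

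**Proof.** The rays of a quadrant are represented by $w(s)=(\pm e^s,\pm e^{-s})$, $s\in\mathbb R$. Let $f(s)=N(w(s))$. From $w(s+u)+w(s-u)=2\cosh(u)\,w(s)$ we get $f(s+u)+f(s-u)>2f(s)$ for $u\ne0$. So $f$ is strictly convex, and it tends to infinity at both ends. Hence

$$N(Hw(s))-N(w(s))=f(s+\ln h)-f(s)$$

is strictly increasing and changes sign. ■

**Theorem 2.** *Let $F,G\in\mathbb R^{2\times2}$ satisfy $\det F=\det G=r>0$ and $\det(F-G)=-\delta^2$ with $\delta>0$. Then $\hat\rho=\hat\rho(F,G)$ satisfies*

$$\hat\rho-\frac r{\hat\rho}\ \ge\ \frac2\pi\,\delta .\tag{5}$$

**Proof.** The matrix $H=GF^{-1}$ has determinant 1, and $2-\operatorname{tr}H=\det(I-H)=-\delta^2/r$. After a change of coordinates,

$$H=\operatorname{diag}(h,1/h),\qquad h>1,\qquad (h-1)^2/h=\delta^2/r.$$

Let $\varrho>\hat\rho$ and $\lambda=r/\varrho^2<1$. By Lemma 1(b) there is a norm in which $\|F\|,\|G\|<\varrho$. After a small perturbation, its unit ball $K$ is smooth and strictly convex. Put $K'=K\cap HK$. Since $GK=HFK$, we have $GK\subset\varrho K'$. Thus $|K'|\ge\lambda|K|$ and $|K'^\circ|\le|K^\circ|/\lambda$. By Lemma 1(d),

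$$\big(|K|-|K'|\big)\big(|K'^\circ|-|K^\circ|\big)\le\pi^2\frac{(1-\lambda)^2}{\lambda}=\frac{\pi^2}{r}\Big(\varrho-\frac r\varrho\Big)^2.\tag{6}$$

We now bound the left side from below.

By Lemma 2, the $i$-th quadrant contains exactly one point $w_i\in\partial K$ with $Hw_i\in\partial K$. Let $\Gamma_i$ be the arc of $\partial K$ joining these two points within the quadrant. The rest of $\partial K$ consists of two arcs crossing the horizontal axis, with union $\Gamma_{\rm hor}$, and two arcs crossing the vertical axis, with union $\Gamma_{\rm ver}$. Lemma 2 gives $\partial K'=\Gamma_{\rm hor}\cup H\Gamma_{\rm ver}$. As $H$ preserves area,

$$|K|-|K'|=\sum_{i=1}^4S_i,$$

where $S_i$ is the area of the sector of $K$ over $\Gamma_i$.

For $u\in\partial K$ let $\nu(u)\in\partial K^\circ$ be the outer normal, scaled so that $\langle\nu(u),u\rangle=1$. The boundary of $K'^\circ$ consists of $\nu(\Gamma_{\rm hor})$, of $H^{-1}\nu(\Gamma_{\rm ver})$, and of the four segments from $\nu(Hw_i)$ to $H^{-1}\nu(w_i)$. These segments correspond to the corners $Hw_i$ of $K'$. Write $\Delta(u,v)=\frac12|\det(u,v)|$. Then

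$$|K'^\circ|-|K^\circ|=\sum_{i=1}^4S_i^*,$$

where $S_i^*$ is $\Delta(\nu(Hw_i),H^{-1}\nu(w_i))$ minus the area of the sector of $K^\circ$ over $\nu(\Gamma_i)$.

Fix $i$. Diagonal maps of determinant $\pm1$ commute with $H$ and preserve all these areas. We may therefore assume $w_i=a(1,h)$ and $Hw_i=a(h,1)$ with $a>0$. By convexity,

$$S_i\ge\Delta(w_i,Hw_i)=\tfrac12a^2(h^2-1).$$

The vector $\nu_0=(1,1)/(a(1+h))$ has inner product 1 with both $w_i$ and $Hw_i$. Since $K^\circ$ lies in the half-planes $\langle\cdot,w_i\rangle\le1$ and $\langle\cdot,Hw_i\rangle\le1$, we have

$$\nu(w_i)=\nu_0+c_1(-h,1),\qquad \nu(Hw_i)=\nu_0+c_2(1,-h),\qquad c_1,c_2\ge0 .$$

It follows that

$$H^{-1}\nu(w_i)=\nu_0-(c_0+c_1)(1,-h),\qquad c_0=\frac{h-1}{ah(1+h)},$$

and hence $\Delta(\nu(Hw_i),H^{-1}\nu(w_i))=(c_0+c_1+c_2)/(2a)$.

Along $\Gamma_i$ the normal turns by less than $\pi$ and passes through the direction of $\nu_0$, which is normal to the chord. The same two half-planes then show that the sector over $\nu(\Gamma_i)$ is covered by the triangles $(0,\nu(w_i),\nu_0)$ and $(0,\nu_0,\nu(Hw_i))$. Their areas are $c_1/(2a)$ and $c_2/(2a)$. Therefore $S_i^*\ge c_0/(2a)$, and

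$$S_iS_i^*\ge\frac{(h-1)^2}{4h}=\frac{\delta^2}{4r}.$$

By the Cauchy–Schwarz inequality, the left side of (6) is at least $4\delta^2/r$. Letting $\varrho\downarrow\hat\rho$ gives (5). ■

**Theorem 3.** *For all $\alpha\in[0,1)$ and all $\omega$ satisfying (2), the following hold.*

(a) *If every order converges, then $\tau\mu_{\max}<\pi/2$. In particular, $\omega\mu_{\max}<\pi/2$.*

(b) $R\ge\dfrac{2\kappa}{2\kappa+\pi}$.

**Proof.** We first show that if $R<\varrho$ and $\frac13\le\varrho\le1$, then

$$\delta:=\omega\tau\mu_{\max}<\frac\pi2(\varrho-r).\tag{7}$$

Let $F,G$ be the pair belonging to $\mu_{\max}$.

Case 1: $r>0$. By (3) and (5), $2\delta/\pi<\varrho-r/\varrho\le\varrho-r$.

Case 2: $r=-u\le0$. Lemma 1(a), applied to $F$, $G$ and $GF$, gives

$$u<\varrho^2,\qquad |\operatorname{tr}F|,\ |\operatorname{tr}G|<\varrho-u/\varrho,\qquad|\operatorname{tr}GF|<\varrho^2+u^2/\varrho^2 .$$

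Expanding $\det(F-G)$, we obtain

$$\delta^2=\operatorname{tr}F\operatorname{tr}G-\operatorname{tr}GF+2u<2\varrho^2+\frac{2u^2}{\varrho^2}\le2\varrho^2+2u\le\frac{12}5\varrho^2+\frac85u\le\frac{12}5(\varrho+u)^2 .$$

Since $12/5<\pi^2/4$, this proves (7).

Part (a) is (7) with $\varrho=1$. For (b), suppose that $R<\varrho:=2\kappa/(2\kappa+\pi)$. This value lies in $(\frac13,1)$, so (7) holds, and in particular $\varrho>r$. For $\mu=\mu_{\min}$, both polynomials (4) are positive at $z=\varrho$. Hence

$$\omega t_i>\frac{1-\varrho}{\varrho}(\varrho-r)=\frac{\pi}{2\kappa}(\varrho-r),\qquad i=1,2 .$$

Taking the geometric mean and multiplying by $\kappa$ contradicts (7). ■

The next theorem shows that both bounds are sharp for every $\alpha$.

**Theorem 4.**

(a) *There are absolute constants $\omega_0,C>0$ such that $\hat\rho(F_\mu,G_\mu)<1$ whenever $0\le\alpha\le1$, $0<\omega\le\omega_0$ and $0<\omega\mu\le\pi/2-C\sqrt\omega$. In particular, every order converges if $\omega\le\omega_0$ and $\omega\mu_{\max}\le\pi/2-C\sqrt\omega$.*

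(b) *For each $\eta\in(0,1)$ there are $\omega$ and $\kappa_0$, depending only on $\eta$, with the following property. If $\kappa\ge\kappa_0$ and $Q$ is scaled so that $\omega\mu_{\max}=(1-\eta)\pi/2$, then*

$$R\le1-(1-\eta)^2\frac{\pi}{2\kappa}.$$

**Proof.** (a) Take $\omega_0\le\frac14$ and put $t=\omega\mu$. Note that $t\le t_i\le t/r$.

Case 1: $t\le\frac14$, so that $t_i\le\frac13$. Consider the positive definite form

$$V(x,y)=cx^2+xy+y^2,\qquad c=\tfrac12+rt_1/\omega .$$

For $(x',y')=F_\mu(x,y)$ and $p=x+y$, calculation gives

$$V(x',y')-V(x,y)=-\omega(c\omega+r)p^2-t_1(1-t_1)x'^2 .$$

For $(x',y')=G_\mu(x,y)$ and $p=x+y'$, it gives

$$V(x',y')-V(x,y)=-\omega(1-c\omega)p^2+2(t_2-rt_1)px-t_2(1+t_2)x^2 .$$

The first form is negative definite. For the second, we have $0\le t_2-rt_1\le(1-r^2)t_2\le2\omega t_2$ and $1-c\omega\ge\frac58$. Thus

$$(t_2-rt_1)^2\le\tfrac13\omega t_2<\omega(1-c\omega)\,t_2(1+t_2),$$

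and it is negative definite too. Hence $\hat\rho<1$.

Case 2: $\frac14\le t\le2$. Put $\varepsilon=\omega\sqrt\mu=\sqrt{\omega t}$. All error terms below are uniform in $t$ and $\alpha$. In the coordinates $(\sqrt\mu\,x,y)$,

$$F_\mu=\begin{pmatrix}1-\omega&-\varepsilon\\ \varepsilon&1-\varepsilon^2\end{pmatrix}+O(\varepsilon^3),\qquad G_\mu=\begin{pmatrix}1-\omega-\varepsilon^2&-\varepsilon\\ \varepsilon&1\end{pmatrix}+O(\varepsilon^3).$$

Let $Z=\operatorname{diag}(1,-1)$, and let $\sigma=1$ for $F_\mu$ and $\sigma=-1$ for $G_\mu$. Each matrix is then the rotation through $\varepsilon$ multiplied by

$$I+\tfrac\omega2\big(-I+(\sigma t-1)Z\big)+O(\varepsilon^3).$$

So one sweep takes a vector $v$ with polar angle $\phi$ to a vector $v'$ with polar angle $\phi'$, where

$$\phi'=\phi+\varepsilon+O(\varepsilon^2),\qquad \ln\frac{\|v'\|_2}{\|v\|_2}=\frac\omega2\big(-1+(\sigma t-1)\cos2\phi\big)+O(\varepsilon^3).\tag{8}$$

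We use the standard averaging device. Let $\psi(0)=0$ and

$$\frac{d\psi}{d\phi}=\frac t2\Big(\frac2\pi-|\cos2\phi|\Big)+\frac12\cos2\phi .$$

This derivative is Lipschitz and has mean zero, so $\psi$ is periodic. For $\Psi(v)=\ln\|v\|_2+(\omega/\varepsilon)\psi(\phi)$, (8) gives

$$\Psi(v')-\Psi(v)=\omega\Big[\frac t\pi-\frac12-\frac t2\big(|\cos2\phi|-\sigma\cos2\phi\big)\Big]+O(\omega^{3/2}).$$

Since $\Psi(v)-\ln\|v\|_2$ is bounded, summing along any order yields

$$\ln\hat\rho(F_\mu,G_\mu)\le\omega\Big(\frac t\pi-\frac12\Big)+C_1\omega^{3/2}\tag{9}$$

for small $\omega$, with an absolute constant $C_1>0$. Part (a) follows with $C=2\pi C_1$.

(b) Fix $\omega\le\omega_0$ with $C\sqrt\omega\le\eta\pi/2$. In the coordinates $p=x+y$ and $y$, the two sweeps are

$$F_\mu:\quad p'=rp+t_1(rp-y),\qquad y'=rt_1p+(1-t_1)y,$$
$$G_\mu:\quad p'=rp+rt_2(p-y),\qquad y'=t_2p+(1-t_2)y .$$

Use the norm $\max\{|p|/\eta,|y|\}$. On its unit ball, if $t_i\le1$, we have

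$$|y'|\le1-(1-\eta)\omega\mu,\qquad |p'|/\eta\le r+2t_i/\eta .$$

Hence there is $\mu_0>0$, depending only on $\eta$, such that $\hat\rho\le1-(1-\eta)\omega\mu$ for $\mu\le\mu_0$. On the compact set $0\le\alpha\le1$, $\mu_0\le\mu\le(1-\eta)\pi/(2\omega)$, part (a) and continuity bound $\hat\rho$ by a constant less than 1. For large $\kappa$ we conclude that $R\le1-(1-\eta)\omega\mu_{\min}$, which is the assertion. ■

**Remark 2.** By Theorems 3 and 4, the infimum of $R$ over $\omega$ and the scale of $Q$ is

$$1-\frac{\pi}{2\kappa}\,(1+o(1))\qquad(\kappa\to\infty),$$

uniformly in $\alpha$. Forward sweeps alone, tuned in the same way, give the GSOR factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Theorem 4(a) also shows that $2/\pi$ cannot be increased in (5), because there $\hat\rho-r/\hat\rho<\omega$ while $\delta/\omega$ can approach $\pi/2$.

We now describe the worst order. For integers $0\le p<q$ and $0\le l\le q$, let $W_{p,q,l}=M_{q-1}\cdots M_0$, where $M_k=G$ if $(kp\bmod q)<l$ and $M_k=F$ otherwise. By (3), the next theorem applies to every pair $F_\mu,G_\mu$.

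**Theorem 5.** *Let $F,G\in\mathbb R^{2\times2}$ satisfy $\det F=\det G=r$ and $\det(F-G)=-\delta^2$ with $\delta>0$.*

*Case 1: If $r\le0$, then $\hat\rho=\max\{\rho(F),\rho(G),\rho(GF)^{1/2}\}$.*

*Case 2: If $r>0$ and $F,G$ have a common real eigenvector, then $\hat\rho=\max\{\rho(F),\rho(G)\}$.*

*Case 3: If $r>0$ and $F,G$ have no common real eigenvector, there is a number $\gamma$ such that:*

(a) *for some rotation order of frequency $\gamma$ and some initial vector, the trajectory $v_k$ has $\|v_k\|/\hat\rho^{\,k}$ bounded away from $0$ and $\infty$;*

(b) *some finite product $W$, of length $q$ say, has $\rho(W)=\hat\rho^{\,q}$ if and only if $\gamma$ is rational.*

*Moreover, in Case 3, with $\beta=\big(1+\delta/(\pi\sqrt r)\big)^{-1}$ and any integer $s\ge1$,*

$$(1-8\beta^s)\,\hat\rho\ \le\ \max_{q\le2s,\ p,\ l}\rho(W_{p,q,l})^{1/q}\ \le\ \hat\rho .\tag{10}$$

**Proof.** Case 1. Divide $F$ and $G$ by any number greater than the stated maximum, and keep the notation. Lemma 1(a) gives $|\operatorname{tr}F|+|r|<1$, and $F^2=(\operatorname{tr}F)F-rI$. The same holds for $G$. By induction on the length, every product is a combination of $I$ and alternating products, with coefficients of absolute sum at most 1. Alternating products are bounded because $\rho(GF)<1$. So the scaled pair has $\hat\rho\le1$. The reverse inequality in the assertion always holds.

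Case 2. The matrices are simultaneously triangular, so $\hat\rho$ is the largest modulus of a diagonal entry.

Case 3. Divide $F$ and $G$ by $\hat\rho$. Their determinant becomes $\lambda=r/\hat\rho^{\,2}$. By (5), $\hat\rho\ge\sqrt r+\delta/\pi$, so $\lambda\le\beta^2<1$. Let $N$ be a Barabanov norm with unit ball $K$. Call a trajectory *extremal* if $N(v_k)$ is a positive constant.

*Step 1: a monotone circle map.* Identify the line of angle $\pi x$ with $x\in\mathbb R/\mathbb Z$. As in Theorem 2, $H=GF^{-1}$ has eigenvalues $h>1$ and $1/h$. By Lemma 2 with $w=Fv$, the lines on which $N(Gv)\ge N(Fv)$ form an arc $[a,b]$, with equality only at its ends. The arc $F[a,b]$ has the expanding line of $H$ in its interior and omits the contracting line. So $H$ maps this arc into its own interior.

Let $T$ act as $G$ on $[a,b)$ and as $F$ elsewhere. Every orbit of $T$ gives an extremal trajectory. Lift $F$ to an increasing map of $\mathbb R$, take the lift of $H$ that has fixed points, and lift $G=HF$ by composition. The resulting lift $\tilde T$ commutes with $x\mapsto x+1$. It jumps upward at $a$ and $b$, so it is strictly increasing.

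The lifted angles of any extremal trajectory satisfy $x_{k+1}\in\{\tilde T(x_k-),\tilde T(x_k+)\}$. Hence, for two extremal trajectories,

$$x_0<x_0'\quad\Longrightarrow\quad x_k<x_k'\ \text{ for all }k.\tag{11}$$

The function $\tilde T^k(x)-x$ varies by at most 1. Its supremum is subadditive in $k$ and its infimum is superadditive. So there is a number $\gamma$ such that $k\gamma$ lies between the two for all $k$. Comparing with nearby orbits of $\tilde T$ by (11), we see that every extremal trajectory satisfies

$$|x_k-x_0-k\gamma|\le1 .\tag{12}$$

Let $k>j$ and $d\in\mathbb Z$. If $x_k<x_j+d$, then $x_{k+i}<x_{j+i}+d$ for all $i\ge0$ by (11), so $(k-j)\gamma\le d$. The reverse inequality is treated in the same way. If $x_k=x_j+d$, repeating this segment gives an extremal trajectory, so $(k-j)\gamma=d$. Consequently,

$$x_k-x_j-d\ \text{ has the sign of }\ (k-j)\gamma-d\ \text{ whenever the latter is nonzero.}\tag{13}$$

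*Step 2: proof of (a) and (b).* Suppose that $\gamma$ is irrational, and take an orbit of $\tilde T$. By (13), the points $x_k+d$ are ordered like the points $k\gamma+d$. Those in the lifted interval $[a,b)$ therefore correspond to the points $k\gamma+d$ in an interval. This proves (a). If a product $W$ had $\rho(W)=1$, it would have an eigenvalue $\pm1$, because $\det W<1$. The eigenvector would start a periodic trajectory. Since $N$ never increases, that trajectory would be extremal, and (12) would make $\gamma$ rational.

Now suppose that $\gamma=p/q$ in lowest terms. For an orbit of $\tilde T$ and each $j$, the sequence $x_{iq+j}-ip$ is an orbit of the increasing map $\tilde T^q-p$. It is therefore monotone in $i$, and it is bounded by (12). So it converges, and it eventually stays inside or outside $[a,b)+\mathbb Z$. The limits form an extremal trajectory whose lines and sweeps have period $q$. The product over one period has spectral radius 1. By (13), its $q$ lines are ordered like the points $jp/q$. It uses $G$ at all lines in $(a,b)$ and at none outside $[a,b]$. Hence it follows a rotation order of frequency $\gamma$.

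*Step 3: proof of (10).* Only the left inequality needs proof. Measure a set of lines by the fraction of the area of $K$ that it covers. The matrix used by $T$ on a line preserves $N$ on that line and has determinant $\lambda$. So $T$ multiplies this measure by $\lambda$.

Since $T$ is injective, each further iteration introduces at most two new cut points. Hence the circle splits into at most $2s$ half-open arcs, on each of which $T^s$ is given by a single product. The image of $T^s$ thus consists of at most $2s$ disjoint arcs, each of measure at most $\lambda^s$.

Among the lines $x_s,\dots,x_{3s}$ of an orbit of $T$, two lie in the same arc. Choose such a pair $x_i,x_j$ with $q=j-i>0$ minimal, so that $q\le2s$. Then $x_i,\dots,x_{j-1}$ are distinct, and none of $x_{i+1},\dots,x_{j-1}$ lies in that arc. As $T$ preserves cyclic order, so does the permutation

$$x_i\mapsto x_{i+1}\mapsto\dots\mapsto x_{j-1}\mapsto x_i .$$

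It is therefore a shift by some number $p$ of places. The lines in $[a,b)$ are consecutive, so the product $W$ leading from $x_i$ to $x_j$ is a cyclic permutation of some $W_{p,q,l}$.

Use the coordinates of Lemma 1(d). Then $K$ contains the unit disc and $|K|\le2\pi$. So the angle $\phi$ between the lines $x_i$ and $x_j$ is at most $2\pi\lambda^s$. Take $v$ on $x_i$ with $N(v)=1$. Change the sign of $W$ if necessary, so that $Wv$ makes the angle $\phi$ with $v$. Let $e,e'$ be the Euclidean unit vectors along $v$ and $Wv$. Since $N(Wv)=1$,

$$\|v-Wv\|_2\le\sqrt2\,N\Big(\frac e{N(e)}-\frac{e'}{N(e')}\Big)\le\frac{2\sqrt2\,N(e-e')}{N(e)}\le4\phi\le8\pi\lambda^s .$$

Also $\|v\|_2\ge1$ and $\|W\|_2\le\sqrt2$. Multiplying the resulting bounds for the two singular values of $I-W$, and using $\rho(W)\le1$, we get

$$(1-\rho(W))^2\le|\det(I-W)|\le8\pi(1+\sqrt2)\lambda^s\le64\beta^{2s}.$$

Thus $\rho(W)^{1/q}\ge\rho(W)\ge1-8\beta^s$. ■

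**Remark 3.** Cases 1 and 2 are essentially known (see [14]) and are included so that all $\omega$ are covered. The use of monotone circle maps comes from Bousch and Mairesse [11] and Kozyakin [13], who treated nonnegative matrices. Closing a nearly recurrent trajectory is an idea of Elsner [19]. Kozyakin [16, Question 1] asks whether, for his pairs of matrices similar to rotations, the equality $N(Fv)=N(Gv)$ holds on exactly two lines. Step 1 answers this affirmatively when $\det(F-G)<0$.

For general finite sets of matrices, Morris [20] showed that periodic products approximate $\hat\rho$ faster than any negative power of the length. For the present pairs, (10) gives an explicit exponential rate and uses only $O(s^3)$ products.

Finally, irrational frequencies do occur, and they occur on the boundary of the convergence region.

**Theorem 6.** *Let $A$, $B$, a symmetric positive definite $Q_0$ and $\alpha\in[0,1)$ be given. For every sufficiently small irrational $\gamma_0>0$ there are $c>0$ and $\omega\in(0,1)$ such that, with $Q=cQ_0$, every periodic order converges but some rotation order of frequency $\gamma_0$ does not.*

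**Proof.** We use the parameters $t=\omega\mu\in[1,2]$ and $\varepsilon=\omega\sqrt\mu$, so that $\omega=\varepsilon^2/t$ and $\mu=t^2/\varepsilon^2$. For small $\varepsilon$, (8) shows that $F_\mu$ and $G_\mu$ have no real eigenvectors. Case 3 of Theorem 5 applies. Choose the lift of $F_\mu$ close to the identity. The lifts of $H$ and $G_\mu$ are then close to the identity as well. By (8) and (12),

$$\gamma(t,\varepsilon)=\varepsilon/\pi+O(\varepsilon^2).\tag{14}$$

The number $\gamma$ does not depend on the Barabanov norm. Indeed, along a trajectory that is extremal for one such norm, any other decreases to a positive limit. A subsequential limit of shifts of this trajectory is extremal for both norms, and (12) applies to it.

The function $\gamma(t,\varepsilon)$ is also continuous. Take a convergent sequence of parameters, with Barabanov norms normalized to have maximum 1 on the unit circle. These norms are uniformly Lipschitz, so a subsequence converges to a nonzero seminorm. By Lemma 1(b), this seminorm satisfies the equation of Lemma 1(c) for the limit pair. Its kernel is a common invariant subspace and is therefore zero. Along a further subsequence, chosen extremal trajectories and the numbers $\gamma$ converge too. Passing to the limit in (12) shows that the limit of these numbers is the value of $\gamma$ for the limit pair.

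Consider the rectangle $1\le t\le2$, $\gamma_0\le\varepsilon\le4\gamma_0$, with $\gamma_0$ small. On the side $t=1$ we have $\hat\rho<1$ by (9). On the side $t=2$, (5) gives $\hat\rho-r/\hat\rho\ge4\omega/\pi>1-r$, so $\hat\rho>1$. By (14), $\gamma<\gamma_0$ on the side $\varepsilon=\gamma_0$ and $\gamma>\gamma_0$ on the side $\varepsilon=4\gamma_0$.

The Poincaré–Miranda theorem [21] states that two continuous functions on a rectangle have a common zero if one has opposite signs on the two vertical sides and the other on the two horizontal sides. So there is a point with $\hat\rho=1$ and $\gamma=\gamma_0$. At this point (5) gives $\omega\mu\le\pi/2$.

Choose $c$ so that $\mu_{\max}$ equals this $\mu$. Every smaller eigenvalue $\mu'$ satisfies $\mu'\le\theta\mu_{\max}$, where $\theta<1$ depends only on $A,B,Q_0$. For small $\gamma_0$, Theorem 4(a) gives $\hat\rho(F_{\mu'},G_{\mu'})<1$. For $\mu_{\max}$, part (b) of Case 3 shows that every finite product has spectral radius less than 1. Hence every periodic order converges. By part (a), some rotation order of frequency $\gamma_0$ keeps an error bounded away from zero. ■

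**Remark 4.** Obtaining a counterexample from a continuously varying frequency follows [11, 13], and the argument does not give $c$ and $\omega$ explicitly. The $2\times2$ counterexamples to the finiteness conjecture surveyed in [14, 15] consist of matrices with real eigenvalues. In Theorem 6 both matrices have non-real eigenvalues.

## 4. Numerical example

**Example.** Take any system (1), and let $Q=\frac5{12}B^TA^{-1}B$ and $\alpha=\omega=\frac12$. The only eigenvalue is $\mu=\frac{12}5$, and $\tau\mu=1.6$ is slightly greater than $\pi/2$. We have

$$F=\begin{pmatrix}0.5&-0.5\\ 0.8&0.2\end{pmatrix},\qquad G=\begin{pmatrix}-0.3&-0.5\\ 1.6&1\end{pmatrix},\qquad r=0.5,\quad\delta=0.8 .$$

Theorem 2 gives $R\ge\delta/\pi+\sqrt{r+\delta^2/\pi^2}>1.006$. Table 1 lists several rotation orders. The traces are exact, and $\det W=2^{-q}$.

Table 1: Convergence factor per sweep for the example

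| One period of the order | $(p,q,l)$ | $\operatorname{tr}W$ | $\rho(W)^{1/q}$ |
|---|---|---|---|
| $F$ (forward only) | $(0,1,0)$ | $0.7$ | 0.7071 |
| $G$ (backward only) | $(0,1,1)$ | $0.7$ | 0.7071 |
| $G,F$ (MSSOR) | $(1,2,1)$ | $-1.15$ | 0.9268 |
| $G,F,F$ | $(1,3,1)$ | $-1.155$ | 1.0112 |
| $G,G,F,G,F,F,G,F$ | $(3,8,4)$ | $-1.26825375$ | 1.0298 |

The forward, backward and MSSOR iterations all converge. Yet adding one forward sweep to each MSSOR step causes divergence, in agreement with Theorem 3.

Theorems 1 and 5 give the exact convergence region in terms of all the eigenvalues $\mu$. Whether that region depends on $\mu_{\max}$ alone for every fixed $\alpha$ and $\omega$ is not settled here.

## References

[1] X.J. Sun, Y.Q. Wang, On the generalized MSSOR method for augmented systems.

[2] G.H. Golub, X. Wu, J.Y. Yuan, SOR-like methods for augmented systems, BIT 41 (2001) 71–85.

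[3] Z.Z. Bai, B.N. Parlett, Z.Q. Wang, On generalized successive overrelaxation methods for augmented linear systems, Numer. Math. 102 (2005) 1–38.

[4] M.T. Darvishi, P. Hessari, Symmetric SOR method for augmented systems, Appl. Math. Comput. 183 (2006) 409–415.

[5] S.L. Wu, T.Z. Huang, X.L. Zhao, A modified SSOR iterative method for augmented systems, J. Comput. Appl. Math. 228 (2009) 424–433.

[6] M.A. Louka, N.M. Missirlis, A comparison of the extrapolated successive overrelaxation and the preconditioned simultaneous displacement methods for augmented linear systems, Numer. Math. 131 (2015) 517–540.

[7] H.D. Wang, Z.D. Huang, On a new SSOR-like method with four parameters for the augmented systems, East Asian J. Appl. Math. 7 (2017) 82–100.

[8] P. Oswald, W. Zhou, Random reordering in SOR-type methods, arXiv:1510.04727.

[9] R. Sun, Z.Q. Luo, Y. Ye, On the efficiency of random permutation for ADMM and coordinate descent, arXiv:1503.06387.

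[10] R. Jungers, The Joint Spectral Radius: Theory and Applications, Springer, Berlin, 2009.

[11] T. Bousch, J. Mairesse, Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture, J. Amer. Math. Soc. 15 (2002) 77–111.

[12] V.D. Blondel, J. Theys, A.A. Vladimirov, An elementary counterexample to the finiteness conjecture, SIAM J. Matrix Anal. Appl. 24 (2003) 963–970.

[13] V.S. Kozyakin, Structure of extremal trajectories of discrete linear systems and the finiteness conjecture, Autom. Remote Control 68 (2007) 174–209.

[14] P. Laskawiec, Partial classification of spectrum maximizing products for pairs of $2\times2$ matrices, arXiv:2406.16680.

[15] R. Gao, Lyapunov maximizing measures for balanced pairs of matrices, arXiv:2512.07340.

[16] V. Kozyakin, Non-Sturmian sequences of matrices providing the maximum growth rate of matrix products, arXiv:2112.00391.

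[17] D.M. Young, Iterative Solution of Large Linear Systems, Academic Press, New York, 1971.

[18] R. Schneider, Convex Bodies: The Brunn–Minkowski Theory, 2nd ed., Cambridge University Press, 2014.

[19] L. Elsner, The generalized spectral-radius theorem: an analytic-geometric proof, Linear Algebra Appl. 220 (1995) 151–159.

[20] I.D. Morris, A rapidly-converging lower bound for the joint spectral radius via multiplicative ergodic theory, Adv. Math. 225 (2010) 3425–3445.

[21] W. Kulpa, The Poincaré–Miranda theorem, Amer. Math. Monthly 104 (1997) 545–550.
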